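# The Probability That the SDP Relaxation of Robust Transmit Beamforming Is Not Tight

Claude

*Autonomous unpublished manuscript*

This paper studies how often the semidefinite programming (SDP) relaxation of worst-case robust beamforming fails as the error radius $\epsilon$ tends to zero. The downlink has $M$ antennas, $2\le K\le M$ users, a common SINR target $\gamma$, and independent Rayleigh channel estimates. Let $a$ be the minimum of $j(M-d)$ over integers $j\ge1$, $d\ge0$ with $j+d\le K$ and $d\le\gamma j$. For every target, a condition on the data certifies feasibility and rank-one solutions except with probability $\epsilon^{2a}$ times a power of $\log(1/\epsilon)$. The main result is a matching lower bound. For all $\gamma<1$, and for all but finitely many $\gamma<(K-1)/2$, the relaxation has a strict gap with probability at least a constant times $\epsilon^{2a}$. For these targets, no sufficient condition for tightness can have a better exponent. Finally, the assumption of Wang and Shi that worst-case errors are unique fails on tight instances with probability at least a constant times $\epsilon^{M+K}$. When $M$ is large relative to $K$, this assumption therefore achieves at most about half of the attainable exponent.

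## 1. Introduction

With perfect channel knowledge, downlink power minimization under signal-to-interference-plus-noise ratio (SINR) constraints is solved exactly by its SDP relaxation [2]. When each channel is only known to lie in a ball, the corresponding relaxation [3] can fail, but it rarely does so on random channels.

Several sufficient conditions explain part of this behavior. Song et al. [4] require the radius to be small relative to the optimal power. Chang, Ma, and Chi [5] require an auxiliary problem to have a unique solution. Wang and Shi [1] require each user to have a unique worst-case error, which they call Assumption A. They also give a numerical counterexample, plot the probability of a rank-one solution against the radius, and ask for conditions that are easier to use. The best bound on this probability that we know is due to Ma, Pan, So, and Chang [6, Proposition 1], whose condition fails with probability $O(\epsilon^{2(M-K+1)})$. We know of no earlier lower bound.

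This paper asks how far any such condition can go. The answer is governed by the integer

$$a=\min\{\,j(M-d):\ j\ge1,\ d\ge0,\ j+d\le K,\ d\le\gamma j\,\}.\tag{1}$$

For independent Rayleigh estimates, $2\le K\le M$, and a common target and radius, we prove three results.

1. For every $\gamma$, the relaxation is feasible and has only rank-one solutions except with probability at most $\epsilon^{2a-o(1)}$ (Theorem 4). This improves the exponent in [6] whenever $\gamma<K-1$.
2. For $\gamma<1$, and for $\gamma<(K-1)/2$ outside an explicit finite set, there is a gap with probability at least $c\epsilon^{2a}$ (Theorem 10). The exponent $2a$ is then exact.
3. For every $\gamma$, the relaxation is tight but Assumption A fails with probability at least $c\epsilon^{M+K}$ (Theorem 11).

The number $j(M-d)$ is the complex codimension of the set on which $j+d$ channels span only $d$ dimensions. The inequality $d\le\gamma j$ says that these users cannot then be served, which is the trace obstruction of Hunger and Joham [7]. The smallest term of (1) with $j+d=K$ is the fixed-rate diversity of the MMSE receiver found by Mehana and Nosratinia [8]. An exponent for a different relaxation, the SDP detector, was computed in [9]. Our upper bound starts from the dual rank criterion of [4]. The main new step is to construct open sets of nontight instances near these degenerate channels.

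Section 2 fixes the model. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats Assumption A. Section 6 evaluates the exponent for published experiments, and Section 7 concludes.

*Notations.* The standard basis vectors are $e_k$, and $\Pi_W$ is the orthogonal projector onto $W$. Positive constants $c,C$ may depend on $M,K,\gamma$ and the noise variances. All probability bounds are asserted for sufficiently small $\epsilon$.

## 2. Signal Model and Problem Formulation

### 2.1. Signal Model

User $k$ has beamformer $g_k\in\mathbb C^M$, noise variance $\sigma_k^2>0$, and channel $h_k$ with $\|h_k-\tilde h_k\|\le\epsilon$. The estimates $\tilde h_1,\dots,\tilde h_K$ have independent standard complex Gaussian entries. Throughout, $2\le K\le M$, $\gamma>0$, and

$$b=1+\gamma,\qquad \theta=\gamma/b.$$

### 2.2. The Robust Problem and Its Relaxation

For $G_1,\dots,G_K\succeq0$ put

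$$X_k=\frac{G_k}{\gamma}-\sum_{i\ne k}G_i=\frac{G_k}{\theta}-\sum_iG_i.$$

The relaxation is

$$\min\ \sum_k\operatorname{Tr}G_k\quad\text{s.t.}\quad h^HX_kh\ge\sigma_k^2\ \text{ whenever }\|h-\tilde h_k\|\le\epsilon,\quad G_k\succeq0.\tag{SDR}$$

The robust beamforming problem (RP) also requires $G_k=g_kg_k^H$. The optimal values satisfy $v_{\rm SDR}\le v_{\rm RP}$, where an infeasible problem has value $\infty$.

Let $P_{\rm gap}(\epsilon)$ be the probability that $v_{\rm SDR}<v_{\rm RP}$. Let $P_{\rm fail}(\epsilon)$ be the probability that (SDR) is infeasible or has an optimal solution with some $\operatorname{rank}G_k>1$. Then $P_{\rm gap}\le P_{\rm fail}$.

A pair of integers $(j,d)$ is *admissible* if it meets the constraints in (1). Note that $d\le\gamma j$ is equivalent to $d\le\theta(j+d)$.

## 3. Tightness of SDR

The S-procedure turns (SDR) into an SDP with the following dual [1, 4, 5]:

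$$\begin{aligned}\max\ \sum_k\lambda_k\sigma_k^2\quad\text{s.t.}\quad&U_k=\begin{bmatrix}Y_k&y_k\\y_k^H&\lambda_k\end{bmatrix}\succeq0,\qquad \operatorname{Tr}Y_k\le\lambda_k\epsilon^2,\\&Z_k=I+\sum_{i\ne k}R_i-R_k/\gamma\succeq0,\end{aligned}$$

where $R_k=[I\ \ \tilde h_k]U_k[I\ \ \tilde h_k]^H$. The dual is strictly feasible, and its feasible set is convex and contains zero. The first lemma is the argument of [4]; see also [6, Fact 3].

**Lemma 1.** *If every dual feasible point has $\max_k\lambda_k\epsilon^2<\gamma$, then (SDR) has an optimal solution, and all its optimal solutions are rank one.*

*Proof.* The dual is strictly feasible with a compact feasible set, so both problems attain the same value. For nonzero $w\perp\tilde h_k$ we have $w^HR_kw=w^HY_kw<\gamma\|w\|^2$. Hence $Z_k$ has nullity at most one. At optimality $Z_kG_k=0$, and $G_k\ne0$. $\square$

The next two lemmas bound the multipliers. Define

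$$\kappa=\min\{d-\theta s:\ d,s\in\mathbb Z,\ 0\le s\le K,\ d>\theta s\}\in(0,1].$$

Fix $\tau_0\in(0,\sqrt\gamma)$ so small that

$$\theta':=\big(\sqrt\theta+\tau_0(1+\sqrt K)\big)^2\le\theta+\frac{\kappa}{2K}.$$

**Lemma 2.** *Suppose that all $\|\tilde h_k\|\le1$, and take a dual feasible point with all $\lambda_k\epsilon^2\le\tau_0^2$. Let $x\ge1$, and let $s$ be the number of $\lambda_k$ exceeding $x$. If $\Omega=\sum_k\lambda_k\tilde h_k\tilde h_k^H$ has $d$ eigenvalues that are at least $\Lambda=5Kx/\kappa$, then $d\le\theta s$.*

*Proof.* The triangle inequality for the seminorm defined by $U_k$ gives

$$\Big|(w^HR_kw)^{1/2}-\sqrt{\lambda_k}\,|\tilde h_k^Hw|\Big|\le(w^HY_kw)^{1/2}\le\tau_0\|w\|.$$

The constraint $Z_k\succeq0$ reads $R_k\preceq\theta(I+\sum_iR_i)$. These two facts and Minkowski's inequality give $\lambda_k|\tilde h_k^Hw|^2\le\theta'w^H(I+\Omega)w$ for all $w$. Equivalently,

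$$\lambda_k\tilde h_k^H(I+\Omega)^{-1}\tilde h_k\le\theta'.$$

Let $\Pi$ project onto the span of the $d$ eigenvectors in question. Separating the users with $\lambda_k>x$ from the others,

$$d-\frac K\Lambda\le\operatorname{Tr}\big(\Pi(I+\Omega)^{-1}\Omega\big)=\sum_k\lambda_k\tilde h_k^H\Pi(I+\Omega)^{-1}\tilde h_k\le\theta's+\frac{Kx}\Lambda.$$

Thus $d-\theta s\le\kappa/2+2\kappa/5<\kappa$. The definition of $\kappa$ now gives $d\le\theta s$. $\square$

For an ordering of the users, and for $1\le i\le M$ and $1\le k\le K$, let $\Delta_{ik}$ be the distance from $\tilde h_k$ to $\operatorname{span}\{\tilde h_l:l<\min(i,k)\}$. Define

$$D=\min_{\text{orderings}}\ \prod_{i,k}\Delta_{ik},\qquad L=4^K\cdot5K/\kappa.$$

**Lemma 3.** *For channels and a dual point as in Lemma 2, $(\max_k\lambda_k)^aD^2\le L^{KM}$.*

*Proof.* We may assume that $D>0$ and $\lambda_{\max}=\max_k\lambda_k>1$. Order the users by column pivoting [10]: at each step, choose the remaining vector $\sqrt{\lambda_k}\tilde h_k$ farthest from the span of the channels already chosen. With $q_i=\lambda_i\Delta_{ii}^2$, this gives

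$$q_1\ge\dots\ge q_K,\qquad \lambda_k\Delta_{ik}^2\le q_{\min(i,k)}.\tag{2}$$

Fix $x\in[1,\lambda_{\max})$. Let $s\ge1$ count the $\lambda_k>x$, and let $d$ count the $q_i>Lx$. The triangular QR factor of the first $d$ weighted vectors is $\operatorname{diag}(\sqrt{q_i})N$, where $N$ is unit upper triangular with entries of modulus at most one. Back substitution gives $\|N^{-1}\|\le2^K$. Hence $\Omega$ has $d$ eigenvalues that are at least $4^{-K}Lx$. By Lemma 2, $d\le\theta s$, so $(s-d,d)$ is admissible.

At least $s-d$ users have both $k>d$ and $\lambda_k>x$. For each of them and each $i>d$, (2) gives $\lambda_k\Delta_{ik}^2\le Lx$. Therefore $x$ lies in at least $(s-d)(M-d)\ge a$ of the $KM$ intervals $[\lambda_k\Delta_{ik}^2/L,\ \lambda_k)$. Integrating against $dx/x$ yields

$$a\log\lambda_{\max}\le\sum_{i,k}\log(L/\Delta_{ik}^2)\le\log(L^{KM}/D^2).\qquad\square$$

**Theorem 4.** *Let $\beta=\max_k\|\tilde h_k\|$. If*

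$$D>L^{KM/2}\,\tau_0^{-a}\,\beta^{KM-a}\,\epsilon^a,\tag{3}$$

*then (SDR) is feasible and all its optimal solutions are rank one. Consequently, for every $\gamma>0$,*

$$P_{\rm fail}(\epsilon)\le C\epsilon^{2a}\log^{2KM}(1/\epsilon).$$

*Proof.* Dividing the channels, $\epsilon$, and the $\sigma_k$ by $\beta$, we may assume that $\beta=1$. A dual feasible point with $\lambda_{\max}\epsilon^2\ge\tau_0^2$ could be scaled down to give equality, and Lemma 3 would then contradict (3). So Lemma 1 applies.

For the probability bound, fix an ordering and let $T$ be the triangular QR factor of the channel matrix. Its entries are independent. Those above the diagonal are standard complex Gaussian, and $T_{kk}^2$ has the Gamma distribution of shape $M-k+1$. Moreover,

$$\prod_{i,k}\Delta_{ik}^2\ge\prod_{i<k}|T_{ik}|^2\prod_kT_{kk}^{2(M-k+1)}.$$

Each of the $n_0=K(K+1)/2$ factors on the right is at most $u$ with probability at most $u$. By comparison with independent uniform variables, their product is at most $t<1$ with probability at most $t(1+\log(1/t))^{n_0-1}$.

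Outside an event of probability $O(\epsilon^{2a})$ we have $\beta^2\le C\log(1/\epsilon)$. Take $t=C\epsilon^{2a}\log^{KM}(1/\epsilon)$ and sum over the orderings. $\square$

Infeasibility alone has probability at least $c\epsilon^{2a}$, by the trace argument of [7]. To see this, take a minimizing pair $(j,d)$. With probability at least $c\epsilon^{2j(M-d)}$, the first $j+d$ balls all meet the span of the first $d$ estimates. Compress a feasible solution to that span, and let $G^\dagger$ be the pseudoinverse of $G=\sum_iG_i$. Each of these users needs $\operatorname{Tr}(G^\dagger G_k)>\theta$. The traces sum to at most $d\le\theta(j+d)$, a contradiction.

This argument says nothing about tightness, since both problems are infeasible on that event. The next section shows that true gaps can be equally frequent in exponent.

## 4. Nontightness of SDR

### 4.1. Gap Configurations

We first describe nontightness in a form that survives perturbations. A *configuration* gives each user a center $c_k\in\mathbb C^M$, a matrix $E_k\in\mathbb C^{M\times M}$, and a number $\nu_k\ge0$. Put

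$$\mathcal C_k=\{c_k+E_kz:\|z\|\le1\},\qquad F_k=\min_{h\in\mathcal C_k}h^HX_kh-\nu_k\sum_i\operatorname{Tr}G_i.$$

A *weak solution* is a tuple $(g_k)$ such that, with $G_k=g_kg_k^H$,

$$F_k\ge0\quad\text{and}\quad|c_k^Hg_k|\ge\|E_k^Hg_k\|\qquad\text{for all }k.$$

A *gap configuration* has two properties:

- (a) some matrices $G_k\succeq0$ make every $F_k$ positive;
- (b) the only weak solution is zero.

These properties depend on $E_k$ only through $\mathcal C_k$. They are preserved when one user's data become $(lc_k,lE_k,l^2\nu_k)$ with $l>0$. If all $\nu_k=0$, they are also preserved when one invertible linear map is applied to all the $\mathcal C_k$.

**Lemma 5.** *The gap configurations form an open set. If $(\tilde h_k,\epsilon I,\nu\sigma_k^2)_k$ is a gap configuration for some $\nu\ge0$, then $v_{\rm SDR}<1/\nu\le v_{\rm RP}$, where $1/0=\infty$.*

*Proof.* The $F_k$ are continuous in the data and the variables, so (a) is an open condition. If (b) fails along a convergent sequence of configurations, normalize the nonzero weak solutions to unit norm. A subsequence converges to a nonzero weak solution of the limit. Hence (b) is open too.

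For $\nu>0$, scale the matrices in (a) to total trace $1/\nu$. They satisfy the constraints of (SDR) with slack, so $v_{\rm SDR}<1/\nu$. For $\nu=0$, a large multiple of them is feasible.

At a feasible point of (RP), $h^Hg_k$ does not vanish on the $k$th ball, so $|\tilde h_k^Hg_k|>\epsilon\|g_k\|$. If its power were at most $1/\nu$, it would be a nonzero weak solution. $\square$

### 4.2. Targets Below One

**Lemma 6.** *If $\gamma<1$, then $P_{\rm gap}(\epsilon)\ge c\epsilon^{2M}$.*

*Proof.* Choose $1<t<(1-\gamma^2)^{-1/2}$. In $\mathbb C^2$ let $c_1=\frac{t}{t-1}(1,1)^T$ and $\rho=\|c_1-e_1\|=\|c_1-e_2\|$. Consider minimizing $\operatorname{Tr}(G_1+G_2)$ over $G_1,G_2\succeq0$ subject to

$$h^HX_1h\ge1\ \text{ for }\|h-c_1\|\le\rho,\qquad (X_2)_{22}\ge0.\tag{4}$$

We claim that its unique solution is

$$G_1^*=\gamma\begin{bmatrix}1&t\\t&(1-\gamma^2)^{-1}\end{bmatrix}\succ0,\qquad G_2^*=\frac{\gamma^2}{1-\gamma^2}e_2e_2^H.$$

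This pair has $(X_2^*)_{22}=0$ and $X_1^*=\begin{bmatrix}1&t\\t&1\end{bmatrix}$. It is feasible because

$$h^HX_1^*h-1=t\,|(e_1+e_2)^Hh-1|^2+(t-1)(\rho^2-\|h-c_1\|^2).$$

Since $e_1$ and $e_2$ lie in the ball, every feasible pair satisfies

$$\operatorname{Tr}(G_1+G_2)=\gamma(X_1)_{11}+b(G_2)_{11}+\frac{\gamma}{1-\gamma}(X_1+X_2)_{22}\ge\gamma+\frac\gamma{1-\gamma}.$$

The starred pair attains this bound. Equality forces $(X_1)_{11}=(X_1)_{22}=1$ and $(G_2)_{11}=(X_2)_{22}=0$. Then $e_1$ minimizes $h^HX_1h$ on the ball, so $X_1e_1$ is parallel to $c_1-e_1$, and $(X_1)_{21}=t$. These equations determine the pair, which proves the claim.

By compactness, there is a number $p$ above the optimal value such that no pair of rank at most one satisfies (4) with power at most $p$. Pad $c_1$ with zeros, and consider in $\mathbb C^M$ the configuration

$$(c_1,\rho I,1/p)\ \text{ for user 1},\qquad (e_k,0,0)\ \text{ for users }k\ge2.$$

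For (a), pad the starred solution with zeros and add a small multiple of $e_ke_k^H$ to each $G_k$ with $k\ge2$. For (b), scale a nonzero weak solution to power $p$. The first two coordinates of $g_1$ and $g_2$ then give a solution of (4) that contradicts the choice of $p$.

Now take $\nu=\epsilon^2/(p\rho^2\sigma_1^2)$ in Lemma 5 and scale user 1 by $\rho/\epsilon$. By openness there is a fixed $\tau>0$ such that, for small $\epsilon$, a gap occurs whenever

$$\|\rho\tilde h_1/\epsilon-c_1\|\le\tau,\qquad\|\tilde h_k-e_k\|\le\tau\quad(k\ge2).$$

This event has probability at least $c\epsilon^{2M}$. $\square$

### 4.3. Targets Above One

In this subsection $\gamma>1$ and all $\nu_k=0$. Only user 1 is uncertain: for $k\ge2$ we take $c_k=e_k$ and $E_k=0$. User 1 will have a very large error along a subspace $V$. A covariance matrix can serve all the resulting channels, whereas beamformers are forced to be nearly orthogonal to $V$.

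Let $m\ge2$, $n$, and $r$ be integers with

$$\gamma m+1<n<bm,\qquad0\le r<\gamma.\tag{5}$$

Split $\{2,\dots,n\}$ into sets $N_1,N_2$ with $|N_1|=r$. Then $|N_2|=n-1-r>\gamma(m-1)$, so $|N_2|\ge m$. Let $f_1,\dots,f_m$ be distinct columns of the unitary Fourier matrix on the coordinates $N_2$. Define

$$V=\operatorname{span}(e_1,f_1,\dots,f_{m-1}),\qquad v(\phi)=\sqrt{\phi/r}\sum_{k\in N_1}e_k+\sqrt{1-\phi}\,f_m.$$

Here $0<\phi<1$ if $r>0$. If $r=0$, we always take $\phi=0$ and omit all terms involving $N_1$. In either case $v(\phi)$ is a unit vector orthogonal to $V$.

**Lemma 7.** *With $n$ users in $\mathbb C^n$, there are $\phi$ and $\rho>0$ for which $c_1=v(\phi)$ and $E_1=\rho\Pi_V$ give a gap configuration.*

*Proof.* We first prove (a). Let $\Pi$ project onto $\operatorname{span}(f_1,\dots,f_{m-1},c_1)$. Its diagonal entries are $\phi/r$ on $N_1$ and $(m-\phi)/|N_2|$ on $N_2$. At $\phi=r/\gamma$ the second value is below $1/\gamma$, because $\gamma m+1<n$. Decreasing $\phi$ slightly if $r>0$, we obtain $\Pi_{kk}<1/\gamma$ for all $k$. Hence some $t\in(\theta,1)$ satisfies $1-t\Pi_{kk}>\theta$ for all $k$. Set

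$$G_1=e_1e_1^H+t(1-t)\Pi,\qquad G_k=(I-t\Pi)e_ke_k^H(I-t\Pi)\quad(k\ge2).$$

These matrices sum to $I-t\Pi$. For $k\ge2$,

$$e_k^HX_ke_k=(1-t\Pi_{kk})^2/\theta-(1-t\Pi_{kk})>0.$$

Also $X_1=e_1e_1^H/\gamma+(1-t)(t/\theta-1)\Pi$, whose quadratic form is positive on all of $c_1+V$. So (a) holds for every $\rho$.

Suppose that (b) fails for arbitrarily large $\rho$. Normalize the weak solutions and pass to a nonzero limit $(g_k)$. The inequality $|c_1^Hg_1|\ge\rho\|\Pi_Vg_1\|$ gives $g_1\perp V$ in the limit. User 1 then has

$$|c_1^Hg_1|^2\ge\gamma\sum_{i\ge2}|h^Hg_i|^2\qquad\text{for every }h\in c_1+V.$$

Thus all $g_i$ lie in $V^\perp$, and

$$|c_k^Hg_k|^2\ge\theta\sum_i|c_k^Hg_i|^2\qquad(1\le k\le n).\tag{6}$$

We rule this out by a rescaling in the spirit of radial isotropic position [11]. Multiplying the $N_1$ coordinates of all the $g_i$ by a positive constant preserves $V^\perp$ and the inequalities (6) for $k\ge2$. It allows us to replace $c_1$ in (6) by $v=v(\phi')$ for any permitted $\phi'$.

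For $0<t'<1$ and $w\in V^\perp$, define

$$Q(w)=\frac{t'}{1-t'}|v^Hw|^2+\sum_{k\ge2}|e_k^Hw|^2.$$

The last sum equals $\|w\|^2$, so the inverse of this form on $V^\perp$ is $\Pi_{V^\perp}-t'vv^H$. By the Cauchy–Schwarz inequality, the term of user $k$ in $Q(w)$ is at most $\ell_kQ(w)$, where

$$\ell_1=t',\qquad\ell_k=1-\frac{t'\phi'}r\ \ (k\in N_1),\qquad\ell_k=1-\frac{m-1+t'(1-\phi')}{|N_2|}\ \ (k\in N_2).$$

At $t'=\theta$ and $\phi'=r/\gamma$, the first two values equal $\theta$. The third is $1-(m-(r+1)/b)/|N_2|$, which is below $\theta$ because $n<bm$. Increase $\phi'$ slightly if $r>0$, and then decrease $t'$ slightly. Now all $\ell_k<\theta$.

Summing (6) with the weights used in $Q$ gives $\theta\sum_kQ(g_k)\le\sum_k\ell_kQ(g_k)$. Hence every $g_k=0$, a contradiction. $\square$

The next lemma adds the remaining users and antennas. Suppose $n\le K$, and let $J\subseteq\{n+1,\dots,K\}$ be a possibly empty set with $|J|<b$. Let $V'$ be spanned by $\sum_{k\in J}e_k$ and by the $e_k$ with $n<k\le M$, $k\notin J$.

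**Lemma 8.** *With $K$ users in $\mathbb C^M$, and $c_1,\rho$ from Lemma 7, $E_1=\rho\Pi_V+\eta\Pi_{V'}$ gives a gap configuration for small $\eta>0$.*

*Proof.* Taking $G_k=e_ke_k^H$ for $k>n$ proves (a) at $\eta=0$, and hence for small $\eta$.

Given a weak solution, the projections of $g_1,\dots,g_n$ onto $\mathbb C^n$ form a weak solution in Lemma 7, so they vanish. In particular $c_1^Hg_1=0$, which forces $E_1g_1=0$. Each user $k\le n$ therefore receives no signal on $\mathcal C_k$, and so can receive no interference there. The sets $\mathcal C_1,\dots,\mathcal C_n$ span $\mathbb C^n+V'$. Consequently every $g_i$ is supported on $J$ and has coordinate sum zero.

If $J$ is empty, we are done. Otherwise, the constraints of the users in $J$ give

$$\theta\sum_i\|g_i\|^2\le\sum_{k\in J}|e_k^Hg_k|^2\le\Big(1-\frac1{|J|}\Big)\sum_i\|g_i\|^2.$$

Since $1-1/|J|<\theta$, all $g_i$ vanish. $\square$

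### 4.4. Probability of a Gap

**Lemma 9.** *Take a configuration from Lemma 8 and a subspace $W\supseteq\operatorname{range}E_1$ of codimension $d$. Suppose that the users split into three classes:*

1. *$d$ users whose centers form a basis modulo $W$;*
2. *$j$ users, including user 1;*
3. *the remaining users, whose centers lie in $W$.*

*Then $\Pr(v_{\rm SDR}<v_{\rm RP}=\infty)\ge c\epsilon^{2j(M-d)}$.*

*Proof.* Add a small multiple of $\Pi_W$ to $E_1$, so that its range is $W$. After an invertible linear map, we may assume that the first class has centers $e_1,\dots,e_d$, that $W=\operatorname{span}(e_{d+1},\dots,e_M)$, and that $E_1=\Pi_W$. Choose $\tau\in(0,1)$ so that changing each $c_k$ and $E_k$ by at most $\tau$ in norm preserves the gap.

Rotate all the estimates by a unitary matrix that depends only on the first class and makes its estimates upper triangular with positive diagonal. Neither optimal value changes. The other estimates remain independent standard Gaussian vectors, independent of the triangular block.

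Let $T_\epsilon=\Pi_{W^\perp}+\epsilon^{-1}\Pi_W$. Put $l_1=1$, put $l_k=\tau$ for the other users in the first two classes, and put $l_k=\epsilon$ in the third class. Consider the event

$$\|l_kT_\epsilon\tilde h_k-c_k\|\le\tau\qquad\text{for all }k.\tag{7}$$

In the first class $T_\epsilon\tilde h_k=\tilde h_k$, so these conditions have a fixed positive probability. In the third class they follow from $\|\tilde h_k-c_k\|\le\tau$, because $\epsilon T_\epsilon$ is a contraction that fixes $W$. In the second class, each condition describes an ellipsoid of volume proportional to $\epsilon^{2(M-d)}$ inside a fixed bounded set. Hence (7) has probability at least $c\epsilon^{2j(M-d)}$.

The map $l_kT_\epsilon$ sends the error matrix $\epsilon I$ to $l_k(\Pi_W+\epsilon\Pi_{W^\perp})$. For $\epsilon\le\tau$, this is within $\tau$ of $E_k$. So on (7), $(\tilde h_k,\epsilon I,0)_k$ is a gap configuration, and Lemma 5 applies. $\square$

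The main theorem needs the following restriction on the target.

**Assumption T.** Either $\gamma<1$, or $1<\gamma<(K-1)/2$ and $\gamma\ne d/j$ for all positive integers $j,d$ with $j+d\le K$.

**Theorem 10.** *Under Assumption T,*

$$c\epsilon^{2a}\le P_{\rm gap}(\epsilon)\le P_{\rm fail}(\epsilon)\le C\epsilon^{2a}\log^{2KM}(1/\epsilon).$$

*In particular, $\log P_{\rm gap}(\epsilon)/\log\epsilon\to2a$. If moreover $\gamma>1$, the lower bound holds for the event that (SDR) is feasible and (RP) is infeasible.*

*Proof.* The upper bound is Theorem 4.

Let $\gamma<1$. An admissible pair with $d\ge1$ has $j\ge2$ and $2d<j+d\le M$, so $j(M-d)>M$. Thus $a=M$, attained at $(1,0)$, and Lemma 6 applies.

Let $\gamma>1$. Assumption T implies that $\gamma$ is not an integer and that $\lfloor2b\rfloor\le K$. Whenever $m\ge2$ and $n=\lfloor mb\rfloor\le K$, it also implies that $mb$ is not an integer. In that case

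$$\gamma m+1\le mb-1<n<mb,$$

as (5) requires. We always take $n=\lfloor mb\rfloor$ below.

Choose a minimizing pair $(j,d)$ in (1), so that $d=\min(\lfloor j\gamma\rfloor,K-j)$. It suffices to find the three classes of Lemma 9.

*Case 1: $j=1$.* Here $d=\lfloor\gamma\rfloor$. Take $m=2$, $r=d$, $J=\emptyset$, and $W=\operatorname{span}\{e_k:k\notin N_1\}$. The first class is $N_1$ and the second is $\{1\}$.

*Case 2: $j\ge2$ and $\lfloor jb\rfloor\le K$.* Take $m=j$, $r=0$, $J=\emptyset$, and $W=V+V'$. Its codimension is $n-j=d$. Choose a basis modulo $W$ among $e_2,\dots,e_n$. The other $j$ users with $k\le n$ form the second class. All users with $k>n$ have centers in $W$.

*Case 3: $\lfloor jb\rfloor>K$.* Here $j\ge3$ and $d=K-j$. We have $\lfloor(j-1)b\rfloor<K$, since otherwise $(j-1,d+1)$ would be admissible with a smaller value. Take $m=j-1$, $r=0$, and $J=\{n+1,\dots,K\}$. Then

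$$0<|J|<(jb-1)-((j-1)b-1)=b.$$

The subspace $W=V+V'$ has dimension $m+1+M-K=M-d$. Choose a basis modulo $W$ among $e_2,\dots,e_K$. The other $j$ users form the second class. $\square$

## 5. Uniqueness of the Worst-Case Error

We now compare these exponents with the condition of [1], which concerns an optimal solution of (SDR).

**Assumption A.** For each $k$, exactly one error $\delta_k$ of norm $\epsilon$ makes the $k$th constraint active.

We use the following consequences from [1, Theorem 8 and equations (37), (54)]. Suppose that (SDR) is strictly feasible and Assumption A holds, and put $h_k=\tilde h_k+\delta_k$. Then $G_k=p_ku_ku_k^H$ with unit vectors $u_k$, and there are $\alpha_k,\lambda_k\ge0$ such that

$$X_k+\alpha_kI\succeq0,\qquad X_kh_k=-\alpha_k\delta_k,\qquad h_k^HX_kh_k=\sigma_k^2,\tag{8}$$

$$\Big(S-\frac{\lambda_k}\theta h_kh_k^H\Big)u_k=0,\qquad S=I+\sum_i\lambda_ih_ih_i^H.\tag{9}$$

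Feasibility already gives strict feasibility: scale a feasible point up and add a small multiple of $I$ to each $G_k$.

**Theorem 11.** *For every $\gamma>0$, with probability at least $c\epsilon^{M+K}$, (SDR) is feasible, all its optimal solutions are rank one, and none of them satisfies Assumption A.*

*Proof.* We make user $K$ weak, so that its beam is powerful, and arrange for that beam to be almost orthogonal to the estimate of user 1.

*Step 1: the event.* For a Hermitian matrix $\Gamma$ with unit diagonal near $I$, let $\Psi=(\Gamma^{-1}+\operatorname{diag}\mu)^{-1}$. By the implicit function theorem, the equations $\mu_k\Psi_{kk}=\theta$ have a unique solution $\mu(\Gamma)$ near $(\gamma,\dots,\gamma)$, and it is smooth. With this solution define

$$\psi(\Gamma)=\Psi_{1K},\qquad\omega(\Gamma)=\max_{k<K}|\Gamma_{kK}|.$$

Then $\psi=0$ whenever $\omega=0$. Differentiation at $I$ shows that, as $\Gamma,\Gamma'\to I$,

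$$\psi(\Gamma)-\psi(\Gamma')=b^{-2}(\Gamma-\Gamma')_{1K}+o(\|\Gamma-\Gamma'\|).\tag{10}$$

Let $\tilde\Gamma$ be the Gram matrix of the normalized estimates, and let $\xi=\|\tilde h_K\|$. For small $\tau$ and $\epsilon\le\tau^4$, consider the event

$$\begin{gathered}\|\tilde\Gamma-I\|\le\tau,\qquad\omega(\tilde\Gamma)\le\tau^2\sqrt\epsilon,\qquad|\psi(\tilde\Gamma)|\le\tau\epsilon,\\\tau\sqrt\epsilon\le\xi\le2\tau\sqrt\epsilon,\qquad1\le\|\tilde h_k\|\le2\quad(k<K).\end{gathered}\tag{11}$$

The matrix $\tilde\Gamma$ is independent of the norms and has density proportional to $(\det\tilde\Gamma)^{M-K}$. By (10), $\psi$ can replace $\Gamma_{1K}$ as a local coordinate. Since $\psi$ vanishes with $\omega$, we have $|\Gamma_{1K}|=O(|\psi|+\sum_{1<k<K}|\Gamma_{kK}|)$. For fixed $\tau$, the probability of (11) is therefore at least

$$c\,\epsilon^2\cdot\epsilon^{K-2}\cdot\epsilon^M=c\,\epsilon^{M+K}.$$

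*Step 2: tightness.* On (11), the distance $d_k$ from $\tilde h_k$ to the span of the other estimates satisfies $d_k/\epsilon\ge1/(2\tau)$. For small $\tau$, zero-forcing beams of equal, sufficiently large power are then feasible. By [6, Theorem 1], optimal solutions are rank one whenever all $d_k^2/\epsilon^2>1+K+(K-1/K)\gamma$. This also holds for small $\tau$.

*Step 3: the solution under Assumption A.* We claim that for some small $\tau$, Assumption A fails throughout (11) for all $\epsilon\le\tau^4$. Otherwise it holds along a sequence with $\tau\to0$, on which

$$\epsilon=o(\xi),\qquad\xi^2=o(\epsilon),\qquad\omega(\tilde\Gamma)=o(\xi),\qquad\psi(\tilde\Gamma)=o(\epsilon).$$

Let $\hat H$ have columns $\hat h_k=h_k/\|h_k\|$. Put $\Gamma=\hat H^H\hat H$, $\omega=\omega(\Gamma)$, and $\mu_k=\lambda_k\|h_k\|^2$. Then $\Gamma\to I$.

Since $h_k^Hu_k\ne0$, (9) shows that $u_k$ is parallel to $S^{-1}\hat h_k$ and that $\mu_k\hat h_k^HS^{-1}\hat h_k=\theta$. The last equation is equivalent to

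$$\mu_k\,\hat h_k^H\Big(I+\sum_{i\ne k}\mu_i\hat h_i\hat h_i^H\Big)^{-1}\hat h_k=\gamma.$$

The quadratic form here is at most 1 and at least the squared distance from $\hat h_k$ to the span of the other columns. Hence $\mu_k\to\gamma$. Also,

$$S^{-1}\hat H=\hat H(I+\operatorname{diag}(\mu)\Gamma)^{-1},$$

so $\hat H^HS^{-1}\hat H=\Psi$ and $\mu=\mu(\Gamma)$. With suitable phases, it follows that

$$u_k=\hat h_k+o(1),\qquad u_K=\hat h_K+O(\omega),\qquad\hat h_1^Hu_K=(b+o(1))\psi(\Gamma).\tag{12}$$

For $k<K$, both $\hat h_k^Hu_K$ and $\hat h_K^Hu_k$ are $O(\omega)$. The last equation of (8) reads

$$\frac{p_k}{\gamma}|\hat h_k^Hu_k|^2=\sum_{i\ne k}p_i|\hat h_k^Hu_i|^2+\frac{\sigma_k^2}{\|h_k\|^2}.$$

Applying it first for $k<K$ and then for $k=K$ gives

$$\max_{k<K}p_k=O(1+p_K\omega^2),\qquad p_K=\Theta(\xi^{-2}).\tag{13}$$

*Step 4: the contradiction.* These estimates give $X_K\hat h_K=(p_K/\gamma)(\hat h_K+O(\omega))$. By (8), $\delta_K=-\epsilon(\hat h_K+O(\omega))$. Thus

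$$\|\hat h_K-\tilde h_K/\xi\|=O(\epsilon\omega/\xi).\tag{14}$$

For $k<K$, the normalized channel moves by at most $(1+o(1))\epsilon/\|h_k\|$. Therefore $\omega\le\omega(\tilde\Gamma)+O(\epsilon)+o(\omega)$, and so $\omega=o(\xi)$. Consequently (14) is $o(\epsilon)$, and

$$\|\Gamma-\tilde\Gamma\|=O(\epsilon),\qquad\|h_1\|\,|(\Gamma-\tilde\Gamma)_{1K}|\le(1+o(1))\epsilon.$$

By (10) and (12), $|h_1^Hu_K|\le(1/b+o(1))\epsilon$. By (13), $X_1=-p_Ku_Ku_K^H+O(1)$. The first two relations in (8) now imply

$$(p_K-O(1))\epsilon\le\alpha_1\epsilon=\|X_1h_1\|\le(1/b+o(1))p_K\epsilon+O(1).$$

Since $p_K\epsilon\to\infty$ and $b>1$, this is impossible. $\square$

We always have $a\ge M-K+1$. Hence $M+K<2a$ for every target when $M\ge3K-1$, and for $\gamma<1$ as soon as $M>K$. In these cases, given that (SDR) is feasible and Assumption A fails, the relaxation is still tight with probability tending to one.

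## 6. Exponents for Published Simulations

Table 1 of [6] records higher-rank solutions in four settings, and all four satisfy Assumption T. They give the first three rows below. The last two rows use the dimensions of the experiments in [1].

| $(M,K)$ | Target | Exponent from [6] | Exact exponent $2a$ |
|---|---|---|---|
| $(4,3)$ | $-4$ dB or $-2$ dB | 4 | 8 |
| $(8,7)$ | 4 dB | 4 | 12 |
| $(12,11)$ | 6 dB | 4 | 18 |
| $(4,4)$ | $\gamma<1$ | 2 | 8 |
| $(4,4)$ | $1<\gamma<3/2$ | 2 | 6 |

These values are computed from (1). They describe the limit $\epsilon\to0$ and do not predict counts at a fixed radius. Figure 4 of [1] uses $M=K=4$ and the excluded target $\gamma=1$. For that setting, Theorem 4 still improves the upper bound from order $\epsilon^2$ to $\epsilon^{6-o(1)}$.

## 7. Conclusion

In the Rayleigh model of Section 2 and under Assumption T, the relaxation has a gap with probability $\epsilon^{2a}$ up to constant and logarithmic factors. Every sufficient condition for tightness must fail at least that often. Condition (3) attains this exponent using only the problem data, although it involves a minimum over all orderings of the users. Uniqueness of the worst-case error does not attain it when there are sufficiently many antennas.

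The lower bound on $P_{\rm gap}$ is not proved for targets outside Assumption T. The exact exponent for the failure of Assumption A also remains open.

## References

[1] Y. Wang and R. Shi, "Tightness of semidefinite programming relaxation to robust transmit beamforming with SINR constraints," *Mathematical Problems in Engineering*, 2013.

[2] M. Bengtsson and B. Ottersten, "Optimal and suboptimal transmit beamforming," in *Handbook of Antennas in Wireless Communications*, chapter 18, CRC Press, 2001.

[3] G. Zheng, K.-K. Wong, and T.-S. Ng, "Robust linear MIMO in the downlink: a worst-case optimization with ellipsoidal uncertainty regions," *EURASIP Journal on Advances in Signal Processing*, Article ID 609028, 2008.

[4] E. Song, Q. Shi, M. Sanjabi, R. Sun, and Z.-Q. Luo, "Robust SINR-constrained MISO downlink beamforming: when is semidefinite programming relaxation tight?" *EURASIP Journal on Wireless Communications and Networking*, article 243, 2012.

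[5] T.-H. Chang, W.-K. Ma, and C.-Y. Chi, "Worst-case robust multiuser transmit beamforming using semidefinite relaxation: duality and implications," in *Proceedings of the 45th Asilomar Conference on Signals, Systems and Computers*, 2011, arXiv:1204.0166.

[6] W.-K. Ma, J. Pan, A. M.-C. So, and T.-H. Chang, "Unraveling the rank-one solution mystery of robust MISO downlink transmit optimization: a verifiable sufficient condition via a new duality result," *IEEE Transactions on Signal Processing*, vol. 65, 2017, arXiv:1602.01569.

[7] R. Hunger and M. Joham, "A complete description of the QoS feasibility region in the vector broadcast channel," *IEEE Transactions on Signal Processing*, vol. 58, 2010.

[8] A. H. Mehana and A. Nosratinia, "Diversity of MMSE MIMO receivers," *IEEE Transactions on Information Theory*, vol. 58, 2012, arXiv:1102.1462.

[9] J. Jaldén and B. Ottersten, "The diversity order of the semidefinite relaxation detector," *IEEE Transactions on Information Theory*, vol. 54, 2008, arXiv:cs/0606083.

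[10] P. Businger and G. H. Golub, "Linear least squares solutions by Householder transformations," *Numerische Mathematik*, vol. 7, 1965.

[11] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, vol. 65, 2002.
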